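\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\wg}{\mathsf{wgap}}
\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
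\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Sharp Rates for the Duality Gap in the Generalized Frank-Wolfe Method Under the Weak Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the duality gaps of the generalized Frank-Wolfe method in every regime of Pe\~na's $(q,r)$-weak growth condition, including the regime $r+q\le 2$ left open by Zhao~\cite{Zhao_26}. In that regime, weak growth alone permits arbitrarily slow convergence. When the curvature is also finite, the rate is $(1+r\ln k)/k$ for $r+q=2$ and $k^{-(q-1)(1-r)/(1-qr)}$ for $r+q<2$. These rates, including the logarithm, are optimal in high dimension among all deterministic first-order methods that form dual points by averaging gradients.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f,\Psi:\bbR^n\to\bbR\cup\{+\infty\}$ be proper, closed and convex. We study how quickly the generalized Frank-Wolfe (FW) method, stated in Algorithm~\ref{algo:FW}, certifies an approximate solution of
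\begin{equation}\label{eq:P}
P^*:={\min}_{x\in\bbR^n}\,\{P(x):=f(x)+\Psi(x)\}. \tag{P}
\end{equation}
Two assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There is an open set $\calU\supseteq\dom\Psi$ on which $f$ is differentiable.
\item\label{A2} For each $g\in\bbR^n$, the function $\ip{g}{\cdot}+\Psi$ has a minimizer, and an oracle returns one.
\end{enumerate}

The method was introduced in~\cite{Frank_56}. Its duality gaps were analyzed in~\cite{Jaggi_13,Freund_16} for constrained problems, and in~\cite{Bach_15,Nest_18,Ghad_19} for more general $\Psi$. The number $G_k$ in Algorithm~\ref{algo:FW} is the duality gap of the pair $(x_k,g_k)$. Unlike the sub-optimality gap $h_k:=P(x_k)-P^*$, it is observable, and so $G_k\le\varepsilon$ is the usual stopping test.

\begin{algorithm}[t]
\caption{The Generalized FW Method}\label{algo:FW}
\begin{algorithmic}[1]
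\State {\bf Input:} $x_0\in\dom\Psi$
\For{$k=0,1,2,\dots$}
\State $g_k:=\nabla f(x_k)$ and $s_k\in\argmin_x\{\ip{g_k}{x}+\Psi(x)\}$
\State $G_k:=\ip{g_k}{x_k-s_k}+\Psi(x_k)-\Psi(s_k)$
\State Choose $\theta_k\in[0,1]$ and set $x_{k+1}:=(1-\theta_k)x_k+\theta_ks_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Pe\~na~\cite{Pena_23} unified many analyses of this method, including~\cite{Garber_15,Xu_18,Kerd_21}, through two affine-invariant growth conditions. Under the weaker one, which has parameters $q>1$ and $r\in[0,1)$, he proved that $h_k=O(k^{-\frac{q-1}{1-r}})$. The case $q=2$ was later treated with open-loop step-sizes in~\cite{Wirth_23}. The closest work to ours is that of Zhao~\cite{Zhao_26}, who showed that
\[
G_k^{\rm best}:={\min}_{i=0,\ldots,k}\,G_i
\]
obeys the same rate when $r+q>2$. He asked what happens to this sequence, or to other sequences of duality gaps, when $r+q\le2$. In that regime, the best guarantee on duality gaps that we know of is $O(k^{-(q-1)})$. It requires finite curvature of order $q$ (cf.~\eqref{eq:curv}) and does not benefit from $r$; see~\cite{Nest_18,Pena_23}. The recent lower bounds in~\cite{Halbey_26a,Halbey_26b,Grimmer_26} concern sub-optimality gaps of smooth problems and do not address this question.

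We answer it with the following results.
\begin{enumerate}[label=(\roman*)]
\item Under weak growth alone, and for all $(q,r)$, Theorem~\ref{thm:main} bounds the total number of iterations with a large gap,
\[
N_\varepsilon:=\#\{k\ge0:G_k>\varepsilon\}.
\]
Note that $G_k^{\rm best}\le\varepsilon$ for $k\ge N_\varepsilon$. For $r+q>2$ the theorem recovers Zhao's rate. For $r+q\le2$ the bound involves a modulus of continuity of the instance. Some such dependence is necessary, since $G_k^{\rm best}$ can converge arbitrarily slowly even in $\bbR^2$ (Theorem~\ref{thm:slow}).

\item If the curvature is also finite, as it is in the scenario that motivates~\cite{Zhao_26}, then
\begin{equation}\label{eq:rates}
G_k^{\rm best}=\begin{cases}
O\big(k^{-\frac{q-1}{1-r}}\big), & r+q>2,\\[2pt]
O\big((1+r\ln k)/k\big), & r+q=2,\\[2pt]
O\big(k^{-\frac{(q-1)(1-r)}{1-qr}}\big), & r+q<2.
\end{cases}
\end{equation}
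For $r>0$, the last two rates are strictly faster than $k^{-(q-1)}$ and strictly slower than the rate of $h_k$.

\item For all $q\in(1,2]$ and $r\in[0,1)$, Theorem~\ref{thm:lower} gives a lower bound that matches the upper bound in $\varepsilon$ and in the growth and curvature constants. It applies to every deterministic first-order method and to every dual point in the convex hull of the observed gradients. Hence neither a different method nor averaging of gradients can improve~\eqref{eq:rates}.

\item For uniformly convex feasible sets, Corollary~\ref{cor:uc} extends~\cite[Corollary~4.1]{Zhao_26} from $q=2$ to all $q\in(1,2]$.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

The objective of the Fenchel dual of~\eqref{eq:P} is $d(u):=f^*(u)+\Psi^*(-u)$. We write
\[
\gap(x,u):=P(x)+d(u)\quad\text{and}\quad\subopt(x):=P(x)-P^*,
\]
so that $\gap(x,u)\ge\subopt(x)$ by weak duality. Call $(x,s)$ an {\em FW pair} if $x\in\dom\Psi$ and $s$ minimizes $\ip{\nabla f(x)}{\cdot}+\Psi$, i.e., $s\in\partial\Psi^*(-\nabla f(x))$. For such a pair, the Fenchel-Young equality gives
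\[
\wg(x):=\ip{\nabla f(x)}{x-s}+\Psi(x)-\Psi(s)=\gap(x,\nabla f(x)).
\]
In particular, $G_k=\wg(x_k)\ge h_k$.

By~\ref{A2}, $\Psi^*$ is finite everywhere, and hence $\Psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Since $f$ has an affine minorant, the level set
\[
\calX_0:=\{x:P(x)\le P(x_0)\}
\]
is compact, and the set $\calX^*$ of optimal solutions is nonempty.

Let $D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. Following~\cite{Pena_23}, define
\[
D(x,s,\theta):=D_f(x+\theta(s-x),x)+\Psi(x+\theta(s-x))-(1-\theta)\Psi(x)-\theta\Psi(s).
\]
Convexity of $\Psi$ gives $D(x,s,\theta)\le D_f(x+\theta(s-x),x)$, with equality when $\Psi$ is the indicator function $\iota_\calC$ of a set $\calC$. The next identity is~\cite[Proposition~1]{Pena_23}, and it follows by expanding the definitions.

\begin{lemma}\label{lem:identity}
Every FW pair $(x,s)$ satisfies
\[
P(x+\theta(s-x))-P(x)=-\theta\,\wg(x)+D(x,s,\theta),\quad\forall\,\theta\in[0,1].
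\]
\end{lemma}

Thus $D(x,s,\cdot)$ is closed, convex and finite on $[0,1]$, and it vanishes at $0$. For any $a\ge0$, the set $\{\theta\in[0,1]:D(x,s,\theta)\le a\theta\}$ is therefore a closed interval containing $0$.

\section{Rate Analysis of $\{G_k^{\rm best}\}_{k\ge0}$ Under the Weak Growth Condition}\label{sec:upper}

We begin with the weak growth condition and a step-size bound that holds without it. A counting lemma then combines the two, and we apply it to exact line search and to Armijo's rule.

\subsection{The Weak Growth Condition}

\begin{definition}[Pe\~na~\cite{Pena_23}]
Let $q>1$ and $r\in[0,1)$. Problem~\eqref{eq:P} satisfies the {\em $(q,r)$-weak growth condition} with constant $M>0$ if
\begin{equation}\label{eq:weak}
D(x,s,\theta)\,\subopt(x)^{1-r}\le\frac{M\theta^q}{q}\,\wg(x)
\end{equation}
for all FW pairs $(x,s)$ and all $\theta\in[0,1]$. It has {\em finite curvature} (of order $q$) with constant $C>0$ if, for the same $x$, $s$ and $\theta$,
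\begin{equation}\label{eq:curv}
D(x,s,\theta)\le\frac{C\theta^q}{q}.
\end{equation}
\end{definition}

Condition~\eqref{eq:curv} is the $(q,0)$-growth property of~\cite{Pena_23}. It holds whenever $\dom\Psi$ is bounded and $\nabla f$ is H\"older continuous of order $q-1$ on it. From now on we put
\[
p:=\frac{1-r}{q-1},\qquad\text{so that}\quad p<1\iff r+q>2.
\]

Weak growth guarantees sufficient decrease for step-sizes of order $h_k^p$, which vanish as $h_k\to0$. However, as long as $G_k>\varepsilon$, a certain fixed step-size also gives sufficient decrease. To quantify this, for $a>0$ define
\[
\tau(a):=\max\{\theta\in[0,1]:D(x,s,\theta)\le a\theta\ \text{ for all FW pairs $(x,s)$ with $x\in\calX_0$}\}.
\]
Like $M$ and $C$, this quantity is affine-invariant and involves no norm.

\begin{lemma}\label{lem:tau}
Under~\ref{A1} and~\ref{A2}, we have $\tau(a)>0$ for all $a>0$. If~\eqref{eq:curv} holds, then $\tau(a)\ge\min\{1,(qa/C)^{\frac1{q-1}}\}$.
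\end{lemma}

\begin{proof}
The map $\nabla f$ is continuous on $\calU$, and $\partial\Psi^*$ is bounded on compact sets~\cite[Theorems~25.5 and~24.7]{Rock_70}. Hence there is $R>0$ such that $\|s-x\|_2\le R$ for all FW pairs with $x\in\calX_0$. Let $\omega$ be the modulus of continuity of $\nabla f$ on a compact neighborhood of $\calX_0$ contained in $\calU$. For all small $\theta$, every such pair satisfies $D(x,s,\theta)\le\theta R\,\omega(\theta R)\le a\theta$. The second claim is immediate from~\eqref{eq:curv}.
\end{proof}

\subsection{A Key Counting Lemma}

The next lemma uses the integral comparison behind~\cite[Lemma~4.1]{Borwein_14} and~\cite[Lemma~3.1]{Zhao_26}. We apply it only to the iterations with $G_k>\varepsilon$, which allows the function $\phi$ to depend on $\varepsilon$.

\begin{lemma}\label{lem:count}
Let $\{h_k\}$ be a nonnegative, nonincreasing sequence (finite or infinite), let $G_k\ge h_k$, and let $\varepsilon>0$. Let $\phi:[0,\infty)\to(0,\infty)$ be nondecreasing. If $h_k-h_{k+1}\ge G_k\,\phi(h_k)$ whenever $G_k>\varepsilon$, then
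\[
\#\{k:G_k>\varepsilon\}\le\int_0^{h_0}\frac{\rmd h}{\max\{h,\varepsilon\}\,\phi(h)}.
\]
\end{lemma}

\begin{proof}
If $G_k>\varepsilon$, then $h_k-h_{k+1}\ge\max\{h_k,\varepsilon\}\phi(h_k)$. The integrand is nonincreasing, so its integral over $[h_{k+1},h_k]$ is at least one. These intervals have disjoint interiors.
\end{proof}

Both our upper and lower bounds are expressed through the function
\begin{equation}\label{eq:J}
J_p(\xi):=\int_0^1\frac{\rmd t}{\max\{t,1/\xi\}^p}
=\begin{cases}\dfrac{p\,\xi^{p-1}-1}{p-1},&p\ne1,\\[8pt]1+\ln\xi,&p=1,\end{cases}\qquad\xi\ge1.
\end{equation}
It is nondecreasing in $\xi$. If $p<1$, then $1\le J_p(\xi)\le\frac1{1-p}$. If $p>1$, then $\xi^{p-1}\le J_p(\xi)\le\frac{p}{p-1}\xi^{p-1}$.

\subsection{Choosing $\theta_k$ via Exact Line Search or Armijo's Rule}

Fix $\beta\in(0,1)$ and define
\begin{align}
\bar\theta_k&:=\max\{\theta\in[0,1]:P(x_k+\theta(s_k-x_k))\le P(x_k)-\beta\theta G_k\}\nonumber\\
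&\phantom{:}=\max\{\theta\in[0,1]:D(x_k,s_k,\theta)\le(1-\beta)\theta G_k\},\label{eq:bartheta}
\end{align}
where the equality is due to Lemma~\ref{lem:identity}. We require that, for some $c\in(0,1]$,
\begin{equation}\label{eq:step}
h_k-h_{k+1}\ge c\beta\,\bar\theta_kG_k,\quad\forall\,k\ge0.
\end{equation}
Armijo's rule returns $\theta_k\in[c\bar\theta_k,\bar\theta_k]$ and thus satisfies~\eqref{eq:step}. Exact line search on $P$ satisfies~\eqref{eq:step} with $c=1$ and any $\beta$, for instance $\beta=1-1/q$.

\begin{theorem}\label{thm:main}
Suppose that~\eqref{eq:weak} holds for some $q>1$ and $r\in[0,1)$, and that the step-sizes satisfy~\eqref{eq:step}. Put $H:=\big(\frac{M}{q(1-\beta)}\big)^{\frac1{1-r}}$. For $0<\varepsilon\le H$, let
\[
\tau_\varepsilon:=\tau((1-\beta)\varepsilon)\quad\text{and}\quad\xi:=\max\big\{1,\;\varepsilon/(H\tau_\varepsilon^{1/p})\big\}.
\]
Then
\begin{equation}\label{eq:main}
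N_\varepsilon\le\frac1{c\beta}\left[\ln\max\Big\{1,\frac{h_0}{H}\Big\}+\Big(\frac H\varepsilon\Big)^p\Big(\frac1p+J_p(\xi)\Big)\right].
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:step}, $\{h_k\}$ is nonincreasing, so every iterate lies in $\calX_0$. Fix $k$ with $G_k>\varepsilon$. From~\eqref{eq:weak} and~\eqref{eq:bartheta} we get $\bar\theta_k\ge\min\{1,(h_k/H)^p\}$. Moreover,
\[
D(x_k,s_k,\tau_\varepsilon)\le(1-\beta)\tau_\varepsilon\,\varepsilon\le(1-\beta)\tau_\varepsilon G_k,
\]
and so $\bar\theta_k\ge\tau_\varepsilon$. Therefore
\begin{equation}\label{eq:phi}
\bar\theta_k\ge\phi(h_k),\quad\text{where}\quad\phi(h):=\max\big\{\tau_\varepsilon,\min\{1,(h/H)^p\}\big\}.
\end{equation}
Apply Lemma~\ref{lem:count} with the function $c\beta\phi$, and split the integral at $\varepsilon$ and $H$:
\[
c\beta N_\varepsilon\le\frac1\varepsilon\int_0^\varepsilon\frac{H^p\,\rmd h}{\max\{h,H\tau_\varepsilon^{1/p}\}^p}+\int_\varepsilon^H\frac{H^p\,\rmd h}{h^{1+p}}+\int_H^{\max\{H,h_0\}}\frac{\rmd h}{h}.
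\]
The substitution $h=\varepsilon t$ bounds the first term by $(H/\varepsilon)^pJ_p(\xi)$. The second term is at most $(H/\varepsilon)^p/p$, and the third is the logarithm in~\eqref{eq:main}.
\end{proof}

To state the consequence under finite curvature, we introduce the dimensionless quantities
\begin{equation}\label{eq:Txi}
T:=\Big(\frac{M}{\varepsilon^{1-r}}\Big)^{\frac1{q-1}}\quad\text{and}\quad\bar\xi:=\Big(\frac{C}{M\varepsilon^r}\Big)^{\frac1{1-r}}.
\end{equation}

\begin{corollary}\label{cor:curv}
In the setting of Theorem~\ref{thm:main}, suppose that~\eqref{eq:curv} also holds. Then
\begin{equation}\label{eq:cor}
N_\varepsilon=O\big(\ln\max\{1,h_0/H\}+T\,J_p(\max\{1,\bar\xi\})\big),
\end{equation}
where the hidden constant depends only on $q$, $r$, $\beta$ and $c$. In particular, the rates~\eqref{eq:rates} hold.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:tau} gives $H\tau_\varepsilon^{1/p}\ge\min\{H,(M\varepsilon/C)^{\frac1{1-r}}\}$, and hence $\xi\le\max\{1,\bar\xi\}$. Since $(H/\varepsilon)^p=(q(1-\beta))^{-\frac1{q-1}}T$, we obtain~\eqref{eq:cor}. As $\varepsilon\to0$, this bound is $O(\varepsilon^{-p})$ if $p<1$, and $O(\varepsilon^{-1}(1+r\ln(1/\varepsilon)))$ if $p=1$. If $p>1$, we use
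\[
T\,\bar\xi^{\,p-1}=M^{\frac1{1-r}}\;C^{\frac1{q-1}-\frac1{1-r}}\;\varepsilon^{-\frac{1-qr}{(q-1)(1-r)}}.
\]
Since $G_k^{\rm best}\le\varepsilon$ for $k\ge N_\varepsilon$, the rates follow.
\end{proof}

\begin{remark}
Let $p<1$ and $\alpha:=c\beta H^{-p}$. The second term of~\eqref{eq:main} is then at most $\varepsilon^{-p}/(\alpha p(1-p))$, whatever the value of $\tau_\varepsilon$. The corresponding iteration count in~\cite[Theorems~3.1 and~3.2]{Zhao_26} equals this number times $2p^p(1-p)^{1-p}\ge1$. That count bounds the time needed to find one gap below $\varepsilon$, whereas $N_\varepsilon$ counts all gaps above $\varepsilon$ in the infinite run.
\end{remark}

\begin{remark}\label{rmk:oracle}
The cost of the line search can be made negligible. Set $\theta_{-1}:=1$. At iteration $k$, start from $\theta_{k-1}$ and halve until Armijo's inequality holds, and stop the method once $G_k\le\varepsilon$. Then either $\theta_k=\theta_{k-1}$ or $\theta_k>\bar\theta_k/2$. Since $\phi(h_k)$ is nonincreasing in $k$, induction and~\eqref{eq:phi} give $\theta_k\ge\phi(h_k)/2\ge\tau_\varepsilon/2$. The proof of Theorem~\ref{thm:main} thus bounds the number of steps by the right-hand side of~\eqref{eq:main} with $c=1/2$. At most $\log_2(2/\tau_\varepsilon)$ trial points are rejected in the whole run.
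\end{remark}

\section{Lower Bounds Under the Weak Growth Condition}\label{sec:lower}

We first show that for $r+q\le2$, the dependence of Theorem~\ref{thm:main} on $\tau$ cannot be dropped. We then construct hard functions on which Corollary~\ref{cor:curv} cannot be improved.

\subsection{Arbitrarily Slow Convergence When $r+q\le2$}

It was noted in~\cite[Remark~3.4]{Zhao_26} that the scalar recursion used there does not force the gaps to decrease when $p\ge1$. The following theorem shows that the obstruction occurs in actual instances.

\begin{theorem}\label{thm:slow}
Let $q>1$ and $r\ge0$ satisfy $r+q\le2$, and let $\{\epsilon_k\}\subseteq(0,1]$ decrease to zero. Let $\calC$ be the unit $\ell_1$-ball of $\bbR^2$ and $\Psi=\iota_\calC$. There is a differentiable convex function $f$ satisfying~\eqref{eq:weak} with $M=17$, such that Algorithm~\ref{algo:FW} with exact line search and $x_0=(1/2,1/4)$ yields
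\[
\gap(x,g_i)\ge\epsilon_k/\sqrt2,\quad\forall\,x\in\calC,\;\;\forall\,0\le i\le k.
\]
In particular, $G_k^{\rm best}\ge\epsilon_k/\sqrt2$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Let $\|\cdot\|$ be the Euclidean norm. We take $f(x):=\int_0^{\|x\|}\psi(t)\,\rmd t$, where $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $0<\psi\le1$ on $(0,\infty)$. Then $f$ is convex and differentiable, $P^*=0$, and $\nabla f(x)=\psi(\|x\|)x/\|x\|$ for $x\neq0$.

The iterates do not depend on $\psi$ and never reach $0$. Indeed, let $x=(u,v)$ with $u>|v|>0$ and $\|x\|^2<1/2$. Then $s=(-1,0)$, and the next iterate $x_+=(u_+,v_+)$ is the point of $[x,s]$ nearest to the origin. It is not an endpoint, so $v_+\ne0$ and $\ip{x_+}{x_+-s}=0$. The latter equation reads $u_+=-\|x_+\|^2$. As $\|x_+\|^2<1/2$, we get $|v_+|>|u_+|>0$, and by symmetry the argument repeats. Put $t_k:=\|x_k\|>0$, and choose
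\[
\psi:=\chi^{q-1},\quad\text{where}\quad\chi(t):={\sup}_{k\ge0}\;\epsilon_k^{\frac1{q-1}}\min\{1,t/t_k\}.
\]
The function $\chi$ is continuous because $\epsilon_k\to0$. Thus $\psi$ has the required properties, and $\psi(t_k)\ge\epsilon_k$.

Since $\chi$ is nondecreasing and $\chi(t)/t$ is nonincreasing, we have $|\chi(t')-\chi(t)|\le\chi(t)|t'-t|/t$. As $q\le2$, this gives $|\psi(t')-\psi(t)|\le\psi(t)(|t'-t|/t)^{q-1}$. Let $x\in\calC$ with $t:=\|x\|>0$. Using $\big\|y/\|y\|-x/t\big\|\le2\min\{1,\|y-x\|/t\}$ for $y\neq 0$, we obtain
\[
\|\nabla f(y)-\nabla f(x)\|\le3\psi(t)\,(\|y-x\|/t)^{q-1},\quad\forall\,y\in\bbR^2.
\]
Integration along $[x,s]$ yields $D(x,s,\theta)\le12\,\psi(t)\,\theta^q/(q\,t^{q-1})$. Also,
\begin{equation}\label{eq:radial}
\subopt(x)\le t\psi(t)\quad\text{and}\quad\wg(x)=t\psi(t)+\|\nabla f(x)\|_\infty\ge t\psi(t)+\psi(t)/\sqrt2.
\end{equation}
Because $t\le1$ and $1-r\ge q-1$, we have $\subopt(x)^{1-r}\le t^{q-1}$. Hence~\eqref{eq:weak} holds with $12\sqrt2<17$; at $x=0$ it is trivial. Finally, \eqref{eq:radial} gives $P^*+d(g_i)=G_i-h_i\ge\epsilon_i/\sqrt2$, which proves the claim.
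\end{proof}

\subsection{A Key Construction Lemma}

We start from the maximum of staggered coordinates used by Nemirovski and Yudin~\cite{Nemi_83}. Guzm\'an and Nemirovski~\cite{Guzman_15} smoothed this function to show that the FW method is nearly optimal on the cube for the sub-optimality gap. Weak growth calls for a different smoothing, whose width $\delta$ grows with the function value and whose curvature is controlled by the duality gap. We obtain it by nesting a one-sided variant of entropic smoothing~\cite{Nest_05}. Property~\ref{it:chain} below is the zero-chain property of~\cite{Carmon_20}, together with a lower bound on the gradient.

\begin{lemma}\label{lem:hard}
Let $q\in(1,2]$, and let $0<\sigma\le\eta\le1/400$ satisfy $\eta\ln(1/\sigma)\le1/100$. Let $\delta:\bbR\to[\sigma,\infty)$ be convex and $C^1$, equal to $\sigma$ on $(-\infty,0]$, and $C^2$ on $(0,\infty)$. Suppose that $\delta'\le\eta$ and $\delta\delta''\le\eta$ on $(0,2]$. Then there exist an integer
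\[
\ell\ge\frac1{16}\int_0^1\frac{\rmd t}{\delta(t)}
\]
and a differentiable convex function $F:\bbR^\ell\to\bbR$ with the following properties, where $Y:=[-1,1]^\ell$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:range} $0\le F\le2$ on $Y$, and $F(0)\le1/4$.
\item\label{it:chain} If $y\in\bbR^\ell$ and $y_1=\cdots=y_i=0$ for some $i\ge1$, then $\partial_jF(y)=0$ for all $j<i$, and $\sum_{j=1}^\ell\partial_jF(y)\ge1$.
\item\label{it:curv} Let $y\in Y$, $s\in\argmin_{z\in Y}\ip{\nabla F(y)}{z}$ and $G:=\ip{\nabla F(y)}{y-s}$. Then
\[
D_F(y+\theta(s-y),y)\le\frac{500\min\{1,G\}\,\theta^q}{\delta(F(y))^{q-1}},\quad\forall\,\theta\in[0,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\delta$ is nondecreasing and that $\delta\le3\eta$ on $(-\infty,2]$.

\medskip\noindent{\em Step 1: the construction.}
Let $t_0:=0$, $t_i:=t_{i-1}+2\delta(t_{i-1})$ and $\ell:=\max\{i:t_i\le1/4\}$. Then $1\le\ell\le1/(8\sigma)$. The integral of $1/\delta$ over each $[t_{i-1},t_i]$ is at most $2$, so
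\[
4\ell\ge2(\ell+1)\ge\int_0^{1/4}\frac{\rmd t}{\delta(t)}\ge\frac14\int_0^1\frac{\rmd t}{\delta(t)}.
\]
For $a,b\in\bbR$, define
\[
S(a,b):={\max}_{w\in[0,1]}\;\{wa+(1-w)b+\delta(a)\,w\ln(1/w)\}.
\]
This function is convex, nondecreasing in each argument, and at least $\max\{a,b\}$. The unique maximizer is
\[
w=\exp(-\Lambda),\quad\text{where}\quad\Lambda:=\max\{0,\,1+(b-a)/\delta(a)\}.
\]
Hence $S$ is $C^1$, with $\partial_aS=w(1+\delta'(a)\Lambda)$ and $\partial_bS=1-w$. Substituting the maximizer gives
\begin{equation}\label{eq:S}
S(a,b)=a+\delta(a)(\Lambda-1+w),\qquad\text{and}\qquad S(a,b)=b+\delta(a)w\ \text{ if }w<1.
\end{equation}
Now set
\[
a_i:=t_i+y_i,\qquad F_0:=0,\qquad F_i:=S(a_i,F_{i-1})\quad(1\le i\le\ell),\qquad F:=F_\ell.
\]
Each $F_i$ is a convex, coordinatewise nondecreasing $C^1$ function of $y$, and $F\ge F_i\ge\max\{0,a_i\}$. Let $w_i$ and $\Lambda_i$ be the values of $w$ and $\Lambda$ at $(a_i,F_{i-1})$, and let $\lambda_i:=w_i\prod_{j>i}(1-w_j)$. Then
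\begin{equation}\label{eq:grad}
\partial_iF=\lambda_i(1+\delta'(a_i)\Lambda_i)\ge\lambda_i\quad\text{and}\quad\sum_i\lambda_i=1-\prod_j(1-w_j).
\end{equation}

For $j\le\ell$ we have $\delta(t_j)\le(1+2\eta)\delta(t_{j-1})\le t_j-t_{j-1}$. So if $y_1=\cdots=y_i=0$, induction gives $w_j=1$ and $F_j=t_j$ for all $1\le j\le i$. By~\eqref{eq:grad}, this proves~\ref{it:chain}. It also gives $F(0)=t_\ell\le1/4$.

For $a\le2$, replace $\delta(a)$ by $3\eta$ in the definition of $S$, and add the nonnegative term $3\eta(1-w)\ln\frac1{1-w}$. This shows that $\exp(\frac{S(a,b)}{3\eta})\le\exp(\frac a{3\eta})+\exp(\frac b{3\eta})$. On $Y$ we have $a_i\le5/4$, and therefore $F\le5/4+3\eta\ln(\ell+1)\le2$. This proves~\ref{it:range}.

\medskip\noindent{\em Step 2: estimates on the weights.}
Fix a point of $Y$. If $\lambda_i>0$, then $w_j<1$ for all $j>i$, and~\eqref{eq:S} gives
\[
F-a_i\le\delta(a_i)\Lambda_i+\sum_{j>i}\delta(a_j)w_j\le\delta(F)\Big(\ln\frac1{w_i}+\sum_{j>i}\ln\frac1{1-w_j}\Big)=\delta(F)\ln\frac1{\lambda_i}.
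\]
Put $B_i:=1+\eta\Lambda_i$, and call $i$ {\em heavy} if $\lambda_i\ge\sigma^4$. A heavy index has $\eta\Lambda_i\le\eta\ln(1/\lambda_i)\le0.04$, so
\begin{equation}\label{eq:heavy}
B_i\le1.04,\qquad F-a_i\le0.12,\qquad\delta(a_i)\ge\delta(F)-\eta(F-a_i)\ge0.96\,\delta(F).
\end{equation}
Every index has $\Lambda_i\le1+3/\sigma$, and thus $B_i\le1/\sigma$. Summing separately over the heavy indices and the others, we get
\begin{equation}\label{eq:sums}
\|\nabla F\|_1\le\sum_i\lambda_iB_i\le1.04+\ell\sigma^3\le2,\qquad
\sum_i\frac{\lambda_iB_i^2}{\delta(a_i)}\le\frac{1.04^2}{0.96\,\delta(F)}+\ell\sigma\le\frac{5}{4\delta(F)}.
\end{equation}
The same argument, with the chain cut at $j$, gives $\|\nabla F_j\|_1\le2$ on $Y$ for every $j\le\ell$.

\medskip\noindent{\em Step 3: an absolute bound on $D_F$.}
Let $y$ and $s$ be as in~\ref{it:curv}, and put $e:=s-y$, $\Delta:=\delta(F(y))$ and $E(\theta):=D_F(y+\theta e,y)$. Dots denote derivatives along $\theta\mapsto y+\theta e$. Then $|e_i|\le2$, $|\dot F_i|\le4$, and
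\begin{equation}\label{eq:dot}
\dot F_i=w_i(1+\delta'(a_i)\Lambda_i)e_i+(1-w_i)\dot F_{i-1}.
\end{equation}
All quantities in~\eqref{eq:dot} are Lipschitz in $\theta\in[0,1]$, so we may differentiate almost everywhere; we set $\delta''(0):=0$. Where $\Lambda_i>0$, we have
\[
\dot\Lambda_i=\frac{\dot F_{i-1}-\zeta_ie_i}{\delta(a_i)},\quad\text{with}\quad\zeta_i:=1+\delta'(a_i)(\Lambda_i-1)\in[0,B_i],
\]
and consequently
\[
\ddot F_i=(1-w_i)\ddot F_{i-1}+\frac{w_i}{\delta(a_i)}(\zeta_ie_i-\dot F_{i-1})^2+w_i\,\delta''(a_i)\Lambda_ie_i^2.
\]
At almost every $\theta$ where $\Lambda_i=0$, we have $\dot\Lambda_i=0$, $w_i=1$ and $\ddot F_i=0$, so the same relation holds with ``$\le$''. Unrolling it, we obtain almost everywhere
\begin{equation}\label{eq:ddot}
\ddot F\le\sum_i\frac{\lambda_i}{\delta(a_i)}\Big[(\zeta_ie_i-\dot F_{i-1})^2+\delta(a_i)\delta''(a_i)\Lambda_ie_i^2\Big].
\end{equation}
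The bracket is at most $(2B_i+4)^2+4B_i\le40B_i^2$. By~\eqref{eq:sums}, $\ddot F\le50/\delta(F)$.

For $\theta\le\Delta$ we have $\delta(F(y+\theta e))\ge\Delta-4\eta\theta\ge\Delta/2$, and integrating twice gives $E(\theta)\le50\,\theta^2/\Delta$. For all $\theta$ we have $E(\theta)\le8\theta$, since $|\dot F|\le4$. Hence
\begin{equation}\label{eq:abs}
E(\theta)\le50\min\{\theta,\theta^2/\Delta\},\quad\forall\,\theta\in[0,1].
\end{equation}

\medskip\noindent{\em Step 4: a bound relative to $G$.}
We claim that
\begin{equation}\label{eq:rel}
E(\theta)\le500\,G\min\{\theta,\theta^2/\Delta\},\quad\forall\,\theta\in[0,1].
\end{equation}
Since $\min\{\theta,\theta^2/\Delta\}\le\theta^q/\Delta^{q-1}$, the bounds~\eqref{eq:abs} and~\eqref{eq:rel} together prove~\ref{it:curv}. Note that $G=\sum_i\partial_iF(y)(1+y_i)$, because $\nabla F\ge0$.

Suppose first that $\sum_iw_i\ge1/4$ at $y$. By~\eqref{eq:grad}, the weights $\lambda_i$ of the heavy indices sum to at least $1-\exp(-1/4)-\ell\sigma^4\ge1/5$. By~\eqref{eq:heavy}, each heavy index has
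\[
1+y_i=1+a_i-t_i\ge1+F-0.12-1/4\ge1/2.
\]
Thus $G\ge1/10$, and~\eqref{eq:rel} follows from~\eqref{eq:abs}.

Suppose now that $\sum_iw_i<1/4$ at $y$. Then all $a_i$ are negative. Otherwise, for the first $i$ with $a_i\ge0$, \eqref{eq:S} would give $F_{i-1}=\sigma\sum_{j<i}w_j<\sigma/4$, and hence $w_i\ge\exp(-5/4)>1/4$. Moreover, all $\lambda_i$ are positive, so $s=(-1,\ldots,-1)$ and $e\le0$.

Along the whole segment we therefore have $a_i<0\le F_{i-1}$. It follows that $w_i<1$, $\zeta_i=1$, $\delta''(a_i)=0$ and $F=\sigma\sum_iw_i$ there. As $F$ is nonincreasing along the segment, the inequality $\sum_iw_i<1/4$ persists. By~\eqref{eq:dot}, every $\dot F_i$ is nonpositive, and
\[
|\dot F|=\sum_j\lambda_j|e_j|,\qquad|\dot F|\ge|\dot F_{i-1}|\prod_{j\ge i}(1-w_j)\ge\tfrac34|\dot F_{i-1}|.
\]
Convexity gives $-G=\dot F(0)\le\dot F\le0$. Using $\sum_i\lambda_i<1/4$ in~\eqref{eq:ddot}, we find
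\[
\ddot F\le\frac1\sigma\sum_i\lambda_i(e_i^2+\dot F_{i-1}^2)\le\frac1\sigma\Big(2+\frac14\cdot4\cdot\frac43\Big)|\dot F|\le\frac{4G}{\sigma}.
\]
Thus $E(\theta)\le2G\theta^2/\sigma$. Also $E(\theta)\le G\theta$, because $\dot F\le0$. Finally, $F(y)<\sigma/4$ gives $\Delta\le2\sigma$, and~\eqref{eq:rel} follows.
\end{proof}

\subsection{A Matching Lower Bound for First-Order Methods}

By a {\em deterministic first-order method} we mean a rule that chooses query points $x_0,x_1,\ldots\in\bbR^n$, each as a function of the values and gradients of $f$ at the earlier ones. The method may know $\Psi$ and all problem constants, and its queries need not be feasible.

We allow any dual point in the convex hull of the observed gradients. These are the dual points behind the accuracy certificates of~\cite{Nemi_10}. They are also the only points at which convexity and the observations give a finite upper bound on $f^*$, since the conjugate of the maximum of the observed tangent planes is $+\infty$ elsewhere.

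\begin{theorem}\label{thm:lower}
For all $q\in(1,2]$ and $r\in[0,1)$, there is $c_0=c_0(q,r)>0$ with the following property. Let $M,C,\varepsilon>0$ be such that the quantities in~\eqref{eq:Txi} satisfy
\begin{equation}\label{eq:range}
\bar\xi\ge1\quad\text{and}\quad1+\ln\bar\xi\le c_0T.
\end{equation}
Then there exist an integer $\ell\ge c_0\,T\,J_p(\bar\xi)$ and a compact convex set $\calC\subseteq\bbR^{\ell(\ell+1)}$ such that, with $\Psi=\iota_\calC$, every deterministic first-order method admits a differentiable convex $f$ for which
\begin{enumerate}[label=(\alph*)]
\item\label{it:class} conditions~\eqref{eq:weak} and~\eqref{eq:curv} hold with constants $M$ and $C$, and $0\le f\le4\varepsilon$ on $\calC$;
\item\label{it:gap} $\gap(x,u)>\varepsilon$ for all $x\in\calC$ and all $u\in\mathsf{conv}\{\nabla f(x_0),\ldots,\nabla f(x_{\ell-1})\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
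Let $A:=2000^{\frac1{q-1}}$, and define
\[
\delta(t):=\begin{cases}(A/T)\big(\max\{t,0\}^2+\bar\xi^{-2}\big)^{p/2},&p\ge1,\\2A/T,&p<1,\end{cases}
\qquad\sigma:=\delta(0),\qquad\eta:=\frac{A(p+2)3^p}{T}.
\]
We check the hypotheses of Lemma~\ref{lem:hard}. The function $\delta$ is convex and $C^1$, and $\sigma\le\eta$. For $p\ge1$ and $t\in(0,2]$, put $R:=(t^2+\bar\xi^{-2})^{1/2}\le3$. Then $\delta'\le(A/T)pR^{p-1}\le\eta$ and $\delta\delta''\le(A/T)^2p^2R^{2p-2}\le\eta^2$. For $p<1$, both derivatives vanish. Next, $\ln(1/\sigma)\le\ln T+p\ln\bar\xi$, while~\eqref{eq:range} gives $T\ge1/c_0$ and $\ln\bar\xi\le c_0T$. Hence $\eta\le1/400$ and $\eta\ln(1/\sigma)\le1/100$ once $c_0$ is small enough.

Let $\ell$ and $F$ be given by the lemma. If $p\ge1$, then $\ell\ge TJ_p(\bar\xi)/(16A\,2^{p/2})$. If $p<1$, then $\ell\ge T/(32A)\ge(1-p)TJ_p(\bar\xi)/(32A)$. After decreasing $c_0$, we have $\ell\ge c_0TJ_p(\bar\xi)$. In both cases $\delta(t)\ge(A/T)\max\{t,1/\bar\xi\}^p$ on $[0,2]$, that is,
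\begin{equation}\label{eq:delta}
\delta(t)^{q-1}\ge2000\max\big\{(\varepsilon t)^{1-r}/M,\;\varepsilon/C\big\},\quad\forall\,t\in[0,2].
\end{equation}

Write $x=(x^1,\ldots,x^\ell)$ with blocks $x^j\in\bbR^{\ell+1}$, and let $\calC:=\{x:\|x^j\|_2\le1\text{ for all }j\}$. For unit vectors $v_1,\ldots,v_\ell\in\bbR^{\ell+1}$, define
\[
Vx:=(\ip{v_1}{x^1},\ldots,\ip{v_\ell}{x^\ell})\quad\text{and}\quad f(x):=2\varepsilon F(Vx).
\]
Since $V\calC=Y$, we have $0\le f\le4\varepsilon$ on $\calC$. Each FW pair $(x,s)$ is mapped to a pair $(Vx,Vs)$ as in Lemma~\ref{lem:hard}\ref{it:curv}, with $\wg(x)=2\varepsilon G$. With $t:=F(Vx)$, we thus have
\[
D(x,s,\theta)\le\frac{500\min\{2\varepsilon,\wg(x)\}\,\theta^q}{\delta(t)^{q-1}}\quad\text{and}\quad\subopt(x)\le2\varepsilon t.
\]
By~\eqref{eq:delta}, $D(x,s,\theta)\le C\theta^q/2$ and $D(x,s,\theta)\,\subopt(x)^{1-r}\le M\theta^q\,\wg(x)/2$. As $q\le2$, this proves~\ref{it:class} for every choice of the vectors $v_j$.

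We choose these vectors by the standard resisting-oracle argument~\cite{Nemi_83,Carmon_20}. When the method queries $x_k$, where $0\le k<\ell$, pick $v_{\ell-k}$ orthogonal to the blocks $x_0^{\ell-k},\ldots,x_k^{\ell-k}$. This is possible because there are at most $\ell$ of them. The rule ensures that $(Vx_k)_j=0$ for all $j\le\ell-k$, however the later vectors are picked. By Lemma~\ref{lem:hard}\ref{it:chain}, the blocks $j<\ell-k$ of $\nabla f(x_k)$ vanish. Hence $f(x_k)$ and $\nabla f(x_k)$ depend only on $v_{\ell-k},\ldots,v_\ell$, and all answers are consistent with the final function $f$.

Let $z:=-(v_1,\ldots,v_\ell)\in\calC$. Lemma~\ref{lem:hard}\ref{it:chain} gives
\[
\ip{-\nabla f(x_k)}{z}=2\varepsilon\sum_j\partial_jF(Vx_k)\ge2\varepsilon,\quad\forall\,0\le k<\ell.
\]
Therefore $\Psi^*(-u)\ge2\varepsilon$ for every $u$ in~\ref{it:gap}. Since $f^*(u)\ge-f(0)\ge-\varepsilon/2$ and $P\ge0$, we conclude that $\gap(x,u)\ge3\varepsilon/2$.
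\end{proof}

\begin{remark}
In the range~\eqref{eq:range} we have $\log_2(2/\tau_\varepsilon)=O(T)$. By Corollary~\ref{cor:curv}, Remark~\ref{rmk:oracle} and Theorem~\ref{thm:lower}, the worst-case number of oracle calls needed to certify a gap of $\varepsilon$ is therefore
\[
\Theta\big(T\,J_p(\bar\xi)\big),
\]
apart from the initial term $\ln\max\{1,h_0/H\}$, and the FW method attains it. For fixed $M$ and $C$ and $r>0$, condition~\eqref{eq:range} holds for all small $\varepsilon$. For $r=0$ it also requires $M\le C$. This is no loss, since~\eqref{eq:curv} implies~\eqref{eq:weak} with $r=0$ and $M=C$. We make no optimality claim for $q>2$ or for randomized methods.
\end{remark}

\begin{remark}
The bound also applies to the iterations of Algorithm~\ref{algo:FW} when line searches are free. Fix any $v_1,\ldots,v_\ell$, start at $x_0=0$, and let the oracle in~\ref{A2} return zero in every block where the gradient vanishes. By induction, the first $\ell-k$ blocks of $x_k$ are zero for any step-sizes. The last paragraph of the proof then gives $G_k>\varepsilon$ for all $k<\ell$.
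\end{remark}

\begin{remark}
If only weak growth is assumed, we may choose $C$ so that $1+\ln\bar\xi=c_0T$. Theorem~\ref{thm:lower} then shows that certification takes $\Omega(T^2)$ calls when $r+q=2$, and $\exp(\Omega(T))$ calls when $r+q<2$. On the same instances, $h_k\le\varepsilon$ after $O(T)$ iterations by~\cite[Theorem~3]{Pena_23}.
\end{remark}

\section{The Scenario of Uniformly Convex Sets}\label{sec:uc}

We close with the scenario of~\cite[Section~4]{Zhao_26}, where the additional structure gives better rates than~\eqref{eq:rates}. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and let $\Psi=\iota_\calC$ for a nonempty compact convex set $\calC$.

\begin{definition}\label{def:uc}
Let $\mu,L,\rho>0$, $m\ge2$, $q\in(1,2]$ and $\gamma\in(0,1)$. Each condition below is required for all $x,y\in\calC$ and $\theta\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item $\calC$ is {\em $(\mu,m)$-uniformly convex} if it contains the ball of radius $\frac\mu m\theta(1-\theta)\|y-x\|^m$ centered at $(1-\theta)x+\theta y$.
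\item $f$ is {\em $(L,q)$-uniformly smooth} on $\calC$ if
\[
(1-\theta)f(x)+\theta f(y)-f((1-\theta)x+\theta y)\le\tfrac Lq\theta(1-\theta)\|y-x\|^q.
\]
\item $f$ obeys the {\em $(\rho,\gamma)$-H\"olderian error bound} on $\calC$ if $\dist(x,\calX^*)\le\rho\,\subopt(x)^\gamma$.
\end{enumerate}
\end{definition}

The first two conditions imply that every FW pair satisfies
\begin{equation}\label{eq:ucfacts}
\wg(x)\ge\frac{\mu}{2m}\|\nabla f(x)\|_*\|x-s\|^m\quad\text{and}\quad D(x,s,\theta)\le\frac{L\theta^q}{q}\|x-s\|^q;
\end{equation}
see~\cite[Lemma~2.1]{Kerd_21} and~\cite[Section~3]{Pena_23}. The three together imply~\eqref{eq:weak} with $r=\gamma q/m$~\cite[Proposition~5]{Pena_23}.

\begin{corollary}\label{cor:uc}
Let the three conditions of Definition~\ref{def:uc} hold, and let the step-sizes satisfy~\eqref{eq:step}. Put $\nu:=\frac{(1-\gamma)q}{m(q-1)}$. Then
\[
G_k^{\rm best}=\begin{cases}
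O\big(k^{-\frac{q-1}{1-\gamma q/m}}\big),&\nu<1,\\[2pt]
O\big((k/\ln k)^{-\frac{q-1}{1-\gamma q/m}}\big),&\nu=1,\\[2pt]
O\big(k^{-\frac{(q-1)(1-\gamma)}{1-\gamma q}}\big),&\nu>1.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $p=\frac{1-\gamma q/m}{q-1}$, so $p-\nu=\frac{1-q/m}{q-1}\ge0$. Let $\varepsilon\le1$ and $G_k>\varepsilon$, and put $\hat h_k:=\max\{h_k,\varepsilon^{1/(1-\gamma)}\}$. Below, $b_1,b_2,b_3>0$ are independent of $k$ and $\varepsilon$.

Convexity and the error bound give $h_k\le\rho\|g_k\|_*h_k^\gamma$. Combining this with the first inequality in~\eqref{eq:ucfacts} and the boundedness of $\calC$, we get
\[
\|x_k-s_k\|^m\le\frac{b_1G_k}{\max\{G_k,h_k^{1-\gamma}\}}\le\frac{b_1G_k}{\hat h_k^{1-\gamma}}.
\]
The second inequality in~\eqref{eq:ucfacts} and~\eqref{eq:bartheta} now yield
\[
\bar\theta_k\ge\min\{1,b_2\,G_k^{p-\nu}\hat h_k^\nu\}\ge b_3\max\{h_k,\varepsilon\}^{p-\nu}\hat h_k^\nu,
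\]
where the last step uses $h_k\le h_0$ and $\varepsilon\le1$. By Lemma~\ref{lem:count}, with the integral split at $\varepsilon$,
\[
c\beta b_3N_\varepsilon\le\varepsilon^{-p}\big(1/p+J_\nu(\varepsilon^{-\gamma/(1-\gamma)})\big).
\]
The three cases follow from~\eqref{eq:J} and the identity $p+\frac{(\nu-1)\gamma}{1-\gamma}=\frac{1-\gamma q}{(q-1)(1-\gamma)}$.
\end{proof}

\begin{remark}
Since $\nu\le p$, the first case extends beyond the regime $r+q>2$. For example, $q=3/2$, $m=2$ and $\gamma=1/2$ give $r+q=15/8$ and $\nu=3/4$. The resulting rate is $O(k^{-4/5})$, compared with $O(k^{-1/2})$ from finite curvature alone.
\end{remark}

If $\nu>1$, then $\gamma<1/q$. The next result shows that the third rate in Corollary~\ref{cor:uc} is attained, for all $k$, by a single planar instance.

\begin{prop}
Let $q\in(1,2]$, $m\ge2$ and $0<\gamma<1/q$. There is an instance in $\bbR^2$ satisfying the conditions of Definition~\ref{def:uc}, and a starting point, for which exact line search gives $G_k^{\rm best}=\Omega\big(k^{-\frac{(q-1)(1-\gamma)}{1-\gamma q}}\big)$.
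\end{prop}

\begin{proof}
Let $a:=1/\gamma>q$ and $f(u,v):=|u|^a/a+|v|^q/q$. Let $\calC$ be the intersection of the four Euclidean disks of radius $\sqrt{10}$ centered at $(\pm2,0)$ and $(0,\pm2)$. This set is bounded and strongly convex, hence uniformly convex for every $m\ge2$, and it contains $[-1,1]^2$. On $\calC$, the gradient of $f$ is H\"older continuous of order $q-1$, and the error bound holds with $\calX^*=\{0\}$. The normal cone of $\calC$ at $(-1,-1)$ is generated by $(-3,-1)$ and $(-1,-3)$.

Put $b:=\frac{a-1}{q-1}>1$ and $R:=2^{\frac1{q-1}}$. Choose $u_0\in(0,1)$ with $Ru_0^{b-1}\le1/8$, and start at $x_0:=(u_0,u_0^b)$. We claim that every iterate $(u,v)$ satisfies
\begin{equation}\label{eq:inv}
0<u\le u_0\quad\text{and}\quad u^b\le|v|\le Ru^b.
\end{equation}
Assume~\eqref{eq:inv}, and by symmetry let $v>0$. The gradient is then a positive multiple of $(1,\kappa)$ for some $\kappa\in[1,2]$, so $s=(-1,-1)$. Since $v<u$, the second coordinate vanishes before the first along the segment toward $s$. The derivative of $f$ along the segment is negative at the former point and positive at the latter. The next iterate therefore satisfies $u>u_+>0>v_+$ and
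\[
(1+u)\,u_+^{a-1}=(1+v)\,|v_+|^{q-1}.
\]
As $\frac{1+u}{1+v}\in[1,2]$, it satisfies~\eqref{eq:inv} as well.

Moreover, $u-u_+=\frac{1+u}{1+v}(v+|v_+|)\le4Ru^b\le u/2$. Hence $u_+^{1-b}-u^{1-b}\le4R(b-1)2^b$, and so $u_k=\Omega(k^{-1/(b-1)})$. Finally, $\{u_k\}$ is decreasing, $G_k\ge u_k^{a-1}$, and $\frac{a-1}{b-1}=\frac{(q-1)(1-\gamma)}{1-\gamma q}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach_15}
F.~Bach.
Duality between subgradient and conditional gradient methods.
{\em SIAM J. Optim.}, 25(1):115--129, 2015.

\bibitem{Borwein_14}
J.~M. Borwein, G.~Li, and L.~Yao.
Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets.
{\em SIAM J. Optim.}, 24(1):498--527, 2014.

\bibitem{Carmon_20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
{\em Math. Program.}, 184:71--120, 2020.

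\bibitem{Frank_56}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
{\em Nav. Res. Logist. Q.}, 3:95--110, 1956.

\bibitem{Freund_16}
R.~M. Freund and P.~Grigas.
New analysis and results for the Frank-Wolfe method.
{\em Math. Program.}, 155:199--230, 2016.

\bibitem{Garber_15}
D.~Garber and E.~Hazan.
Faster rates for the Frank-Wolfe method over strongly-convex sets.
In {\em Proc. ICML}, pages 541--549, 2015.

\bibitem{Ghad_19}
S.~Ghadimi.
Conditional gradient type methods for composite nonlinear and stochastic optimization.
{\em Math. Program.}, 173:431--464, 2019.

\bibitem{Grimmer_26}
B.~Grimmer and N.~Liu.
Lower bounds for linear minimization oracle methods optimizing over strongly convex sets.
arXiv:2602.22608, 2026.

\bibitem{Guzman_15}
C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
{\em J. Complexity}, 31(1):1--14, 2015.

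\bibitem{Halbey_26a}
J.~Halbey, D.~Deza, M.~Zimmer, C.~Roux, B.~Stellato, and S.~Pokutta.
Lower bounds for Frank-Wolfe on strongly convex sets.
arXiv:2602.04378, 2026.

\bibitem{Halbey_26b}
J.~Halbey, C.~Roux, and S.~Pokutta.
Curvature-dependent lower bounds for Frank-Wolfe.
arXiv:2605.10595, 2026.

\bibitem{Jaggi_13}
M.~Jaggi.
Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In {\em Proc. ICML}, pages 427--435, 2013.

\bibitem{Kerd_21}
T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta.
Projection-free optimization on uniformly convex sets.
In {\em Proc. AISTATS}, pages 19--27, 2021.

\bibitem{Nemi_10}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
{\em Math. Oper. Res.}, 35(1):52--78, 2010.

\bibitem{Nemi_83}
A.~Nemirovski and D.~Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

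\bibitem{Nest_05}
Y.~Nesterov.
Smooth minimization of non-smooth functions.
{\em Math. Program.}, 103:127--152, 2005.

\bibitem{Nest_18}
Y.~Nesterov.
Complexity bounds for primal-dual methods minimizing the model of objective function.
{\em Math. Program.}, 171:311--330, 2018.

\bibitem{Pena_23}
J.~F. Pe\~na.
Affine invariant convergence rates of the conditional gradient method.
{\em SIAM J. Optim.}, 33(4):2654--2674, 2023.

\bibitem{Rock_70}
R.~T. Rockafellar.
{\em Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Wirth_23}
E.~Wirth, J.~Pe\~na, and S.~Pokutta.
Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes.
arXiv:2310.04096, 2023.

\bibitem{Xu_18}
Y.~Xu and T.~Yang.
Frank-Wolfe method is automatically adaptive to error bound condition.
arXiv:1810.04765, 2018.

\bibitem{Zhao_26}
R.~Zhao.
On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak growth condition.
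arXiv:2608.23767, 2026.

\end{thebibliography}

\end{document}
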